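\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\bE{{\bf E}}
\def\var{{\rm var}}
\def\Re{{\rm Re}\,}
\def\Tr{{\rm Tr}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\mS{{\mathbb S}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cT{{\mathcal T}}
\def\bra{\langle}
\def\ket{\rangle}
\def\eps{\epsilon}
\def\diam{\diamond}

\begin{document}
\title{\bf Quadratic Approximation of Hamiltonians in Gaussian Quantum States Using Two Copies of the System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\small This paper gives a short proof of the theorem of Vladimirov and Petersen on the mean square optimal quadratic approximation of a Hamiltonian with finite second moment in a Gaussian quantum state with a nonsingular quantum covariance matrix. The proof uses two independent copies of the system. The difference between their quadratic Hamiltonians is the product of an affine function of the midpoint of the copies with their difference. In a Gaussian state these factors are independent, so that the variance of a quadratic Hamiltonian is found by multiplying two matrices of second moments. The same product shows that the variance is a positive definite form, and the theorem follows by completing the squares. The argument starts from the definition of a Gaussian state and needs neither Wick's theorem nor tensors of higher-order moments. We also describe all optimal approximations when the covariance matrix is singular.}

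\section{Introduction}

Open quantum systems with canonically commuting variables, quadratic Hamiltonians and bilinear coupling to a heat bath obey linear equations of motion, for which control and filtering methods are well developed. A non-quadratic Hamiltonian can be brought within reach of these methods by replacing it with the nearest quadratic one. This is a quantum analogue of classical stochastic linearization \cite{C_1963} in its energy-based form \cite{ZEZ_1991}. It was proposed by Vladimirov and Petersen \cite{VP_2012}, who measure the distance between Hamiltonians in the mean square sense in a Gaussian reference state. Their main result \cite[Theorem 2]{VP_2012} gives the optimal coefficients, and their linearization procedure is built on it.

The proof in \cite{VP_2012} has three stages. First, the problem is solved for an arbitrary state by means of the tensors of third and fourth moments, their symmetries and a Schur complement (Section 3 and Appendix A of that paper). Next, the tensors are evaluated through Wick's theorem, which is derived from the Baker-Hausdorff formula and an enumeration of pairings (Appendices B and C). Finally, a matrix square root and a contraction estimate show that the resulting operator $K$ on symmetric matrices is invertible (Appendix C).

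Covariances of quadratic functions of Gaussian quantum variables are also computed in \cite[Appendix B]{VPJ_2017}. Up to a constant factor, $K$ appears in quantum estimation theory as well. There, Monras \cite[Appendices A and B]{M_2013} obtains it by differentiating Weyl operators twice, finds its kernel from Williamson's normal form, and computes the variance from a formula for fourth moments.

The present paper replaces these computations with the identity $a^2-b^2=(a+b)(a-b)$, applied to two independent copies of the system. The Gaussian assumption enters once, through the parallelogram law. A single product of two matrices then accounts for the absence of a cross term between the linear and quadratic parts, for the form of $K$, and for its positive definiteness. No result of \cite{VP_2012} is used and no assumption is added. In particular, the commutation matrix may be singular, and the Hamiltonian need not be a polynomial.

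The ingredients of the argument are known. Independence of the sum and difference of two independent identically distributed Gaussian vectors is the easy direction of the Kac-Bernstein characterization of the normal law \cite{K_1939}. Its quantum form says that identical Gaussian inputs leave a beam splitter in a product state \cite{C_2019,SLBK_2009}; we prove the part that we need. Turning a difference of quadratic forms into a bilinear form in this way is a standard method of decoupling a classical Gaussian chaos (see, for example, \cite[Section 3.2]{LT_1991}), and related algebra is used for a two-copy quantum observable in \cite{HOC_2019}. Our contribution is the use of this device to prove the approximation theorem, which, to our knowledge, has not been done before.

The material is arranged in the following order. Section~\ref{sec:problem} states the approximation problem. Section~\ref{sec:copies} introduces the two copies. Section~\ref{sec:Gauss} proves the theorem. Section~\ref{sec:singular} treats singular covariance matrices, and Section~\ref{sec:conclusion} concludes. For completeness, Appendix~\ref{sec:general} recovers the formulas of \cite[Theorem 1]{VP_2012} for arbitrary states, on which our proof does not rely.

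\section{Mean square criterion for quadratic Hamiltonians}\label{sec:problem}

Let $x:=(x_j)_{1\leqslant j\leqslant n}$ be a column vector of observables on a Hilbert space $\cH$ with the canonical commutation relations (CCRs)
\begin{equation}\label{CCR}
    [x,x^{\rT}]:=([x_j,x_k])_{1\leqslant j,k\leqslant n}=i\Theta,
\end{equation}
where $\Theta:=(\theta_{jk})$ is any real antisymmetric matrix. Let $\bE A:=\Tr(\rho A)$ be the expectation in a state $\rho$, and let the Hamiltonian $H$ be an observable with $\bE(H^2)<\infty$.\footnote{As in \cite{VP_2012}, products of unbounded operators are manipulated algebraically, and the mixed moments which enter (\ref{Q}) are understood to be well defined. On such products we use only that $\bE$ is linear, with $\bE 1=1$, $\bE(A^{\dagger})=\overline{\bE A}$ and $\bE(A^{\dagger}A)\geqslant 0$.} We write $\xi:=x-\bE x$ and $\eta:=H-\bE H$ for the centered variables, and $\mS_n$ for the space of real symmetric matrices of order $n$ with the inner product $\bra X,Y\ket:=\Tr(XY)$. Every quadratic Hamiltonian has the form $\bE H+h$, where
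\begin{equation}\label{h}
    h:=\alpha+\beta^{\rT}\xi+\xi^{\rT}R\xi/2,
    \qquad
    (\alpha,\beta,R)\in\mR\times\mR^n\times\mS_n.
\end{equation}
The approximation problem is therefore
\begin{equation}\label{Q}
    Q(\alpha,\beta,R):=\bE((\eta-h)^2)\longrightarrow\min.
\end{equation}
Its solution will be expressed through the moments
\begin{equation}\label{moments}
    S:=\bE(\xi\xi^{\rT})=\Sigma+i\Theta/2,
    \qquad
    \eps:=\Re\bE(\eta\xi),
    \qquad
    \Gamma:=\Re\bE(\eta\xi\xi^{\rT}).
\end{equation}
The quantum covariance matrix $S$ is Hermitian and positive semi-definite, with real part $\Sigma\in\mS_n$. Also, $\Gamma\in\mS_n$ because $\bE(\eta[\xi_j,\xi_k])=i\theta_{jk}\bE\eta=0$. Since $\bE h=\alpha+\bra\Sigma,R\ket/2$, expanding the square in (\ref{Q}) gives
\begin{equation}\label{Q1}
    Q=\bE(\eta^2)-2\eps^{\rT}\beta-\bra\Gamma,R\ket
    +\big(\alpha+\bra\Sigma,R\ket/2\big)^2+\var(h).
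\end{equation}
Only the variance $\var(h):=\bE(h^2)-(\bE h)^2$ remains to be found.

\section{Midpoint and difference of two copies}\label{sec:copies}

Consider the copies $\xi':=\xi\otimes\cI$ and $\xi'':=\cI\otimes\xi$ on $\cH\otimes\cH$, where $\cI$ is the identity operator and the tensor products are taken entrywise. We keep the symbol $\bE$ for the expectation in the product state $\rho\otimes\rho$, and define the midpoint and the difference
\begin{equation}\label{yz}
    y:=(\xi'+\xi'')/2,
    \qquad
    z:=\xi'-\xi''.
\end{equation}
The entries of $\xi'$ commute with those of $\xi''$, and $\bE(\xi_j'\xi_k'')=\bE\xi_j\,\bE\xi_k=0$. Hence,
\begin{equation}\label{yzmom}
    [y,z^{\rT}]=\frac{i\Theta-i\Theta}{2}=0,
    \quad
    \bE y=0,
    \quad
    \bE(yy^{\rT})=S/2,
    \quad
    \bE(zz^{\rT})=2S.
\end{equation}
Since $R$ is symmetric, $\xi'^{\rT}R\xi''=\xi''^{\rT}R\xi'$. Thus the copies $h':=h\otimes\cI$ and $h'':=\cI\otimes h$ of the operator (\ref{h}) satisfy the difference of squares identity
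\begin{equation}\label{diff}
    h'-h''=w^{\rT}z,
    \qquad
    w:=\beta+Ry.
\end{equation}
Now $\bE(h'h'')=(\bE h)^2$, and the entries of $w$ commute with those of $z$. Therefore, in any state,
\begin{equation}\label{twovar}
    2\,\var(h)=\bE((h'-h'')^2)=\sum_{j,k=1}^n\bE(w_jw_k\,z_jz_k).
\end{equation}

\section{Optimal approximation in a Gaussian quantum state}\label{sec:Gauss}

By definition, the state $\rho$ is Gaussian if
\begin{equation}\label{Gauss}
    \bE\re^{iu^{\rT}\xi}=\re^{-\|u\|_{\Sigma}^2/2}
    \quad\mbox{for all } u\in\mR^n,
    \qquad
    \|u\|_{\Sigma}^2:=u^{\rT}\Sigma u.
\end{equation}
In such a state, each term of (\ref{twovar}) factorizes.

\begin{lemma}\label{lem:indep}
Let the state be Gaussian, and let $f$ and $g$ be complex polynomials of degree at most two in the entries of $y$ and $z$, respectively. Then $\bE(fg)=\bE f\,\bE g$.
\end{lemma}
\begin{proof}
For $u,v\in\mR^n$, we have $u^{\rT}y+v^{\rT}z=(u/2+v)^{\rT}\xi'+(u/2-v)^{\rT}\xi''$, and the two summands on each side commute. By (\ref{Gauss}) and the parallelogram law,\footnote{The exponentials can be read as formal power series in $u$ and $v$, so no question of convergence arises. In this reading, (\ref{Gauss}) lists the moments of the normally distributed observable $u^{\rT}\xi$, and $\re^{A+B}=\re^A\re^B$ for commuting $A$, $B$ is the binomial theorem. Only terms of degree at most four are used.}
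$$
    \bE\big(\re^{iu^{\rT}y}\re^{iv^{\rT}z}\big)
    =\re^{-(\|u/2+v\|_{\Sigma}^2+\|u/2-v\|_{\Sigma}^2)/2}
    =\re^{-\|u\|_{\Sigma}^2/4}\,\re^{-\|v\|_{\Sigma}^2}.
$$
Setting $v=0$ or $u=0$ identifies the last two factors as $\bE\re^{iu^{\rT}y}$ and $\bE\re^{iv^{\rT}z}$. Comparing the terms of degree $r$ in $u$ and $s$ in $v$ proves the claim for $f=(u^{\rT}y)^r$ and $g=(v^{\rT}z)^s$, with $0\leqslant r,s\leqslant 2$. These powers span all the polynomials in question, because
$$
    2y_jy_k=(y_j+y_k)^2-y_j^2-y_k^2+[y_j,y_k],
$$
where the commutator is a scalar, and the same holds for $z$.
\end{proof}

The factorized sum will be written in terms of the operator
\begin{equation}\label{K}
    K(R):=\Re(SRS^{\rT})=\Sigma R\Sigma+\Theta R\Theta/4,
\end{equation}
which maps $\mS_n$ into itself and is self-adjoint by the cyclic property of the trace.

\begin{lemma}\label{lem:var}
In a Gaussian state, the operator $h$ in (\ref{h}) has variance
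\begin{equation}\label{var}
    \var(h)=\beta^{\rT}\Sigma\beta+\bra R,K(R)\ket/2.
\end{equation}
Moreover, $\Sigma\succcurlyeq\lambda I_n$ and $\bra R,K(R)\ket\geqslant\lambda^2\bra R,R\ket$ for all $R\in\mS_n$, where $\lambda\geqslant 0$ is the smallest eigenvalue of $S$.
\end{lemma}
\begin{proof}
By (\ref{yzmom}), $\bE(ww^{\rT})=\beta\beta^{\rT}+RSR/2$ and $\bE(zz^{\rT})=2S$. Hence, Lemma~\ref{lem:indep} turns (\ref{twovar}) into
$$
    \var(h)=\Tr\big((\beta\beta^{\rT}+RSR/2)S^{\rT}\big)
    =\beta^{\rT}\Sigma\beta+\Tr(RSR\,S^{\rT})/2.
$$
The last trace is real, as $RSR$ and $S^{\rT}$ are Hermitian, so it equals $\bra R,K(R)\ket$. This proves (\ref{var}). Next, both $S$ and $S^{\rT}$ are bounded below by $\lambda I_n$, and so is their average $\Sigma$. Since $RSR\succcurlyeq 0$, it also follows that
\[
    \Tr(RSR\,S^{\rT})\geqslant\lambda\Tr(RSR)\geqslant\lambda^2\Tr(R^2).\qedhere
\]
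\end{proof}

We can now prove \cite[Theorem 2]{VP_2012}, including the positive definiteness of $K$ asserted there.

\begin{theorem}\label{th:main}
Let the state be Gaussian with a nonsingular quantum covariance matrix $S$, and let $\bE(H^2)<\infty$. Then $\Sigma$ and $K$ are positive definite, and the problem (\ref{Q}) has the unique solution
\begin{equation}\label{opt}
    \alpha_{\diam}=-\bra\Sigma,R_{\diam}\ket/2,
    \qquad
    \beta_{\diam}=\Sigma^{-1}\eps,
    \qquad
    R_{\diam}=K^{-1}(\Gamma).
\end{equation}
The minimum value is $Q_{\diam}:=\bE(\eta^2)-\eps^{\rT}\beta_{\diam}-\bra\Gamma,R_{\diam}\ket/2$.
\end{theorem}
\begin{proof}
Since $\lambda>0$, Lemma~\ref{lem:var} gives $\Sigma\succ 0$ and $K\succ 0$. Substituting (\ref{var}), $\eps=\Sigma\beta_{\diam}$ and $\Gamma=K(R_{\diam})$ into (\ref{Q1}) yields
\begin{equation}\label{squares}
    Q=Q_{\diam}
    +\big(\alpha+\bra\Sigma,R\ket/2\big)^2
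    +\|\beta-\beta_{\diam}\|_{\Sigma}^2
    +\bra R-R_{\diam},K(R-R_{\diam})\ket/2.
\end{equation}
The last three terms are nonnegative, and they vanish together precisely at (\ref{opt}).
\end{proof}

\section{Extension to singular covariance matrices}\label{sec:singular}

Theorem~\ref{th:main} excludes, for example, the vacuum state of an oscillator. However, neither lemma requires $S$ to be invertible, and so the same argument covers such states. For a symplectic $\Theta$, the criterion below for invertibility of $K$ agrees with that in \cite[Appendix A]{M_2013}.

\begin{proposition}\label{prop:singular}
Let the state be Gaussian, and let $\bE(H^2)<\infty$. Then the minimum in (\ref{Q}) is attained, and the minimizers are exactly the solutions of
\begin{equation}\label{normal}
    \alpha=-\bra\Sigma,R\ket/2,
    \qquad
    \Sigma\beta=\eps,
    \qquad
    K(R)=\Gamma.
\end{equation}
The minimizing triple is unique if and only if $S$ is nonsingular.
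\end{proposition}
\begin{proof}
Take $\beta\in\ker\Sigma$, $R\in\ker K$ and $\alpha=-\bra\Sigma,R\ket/2$. By (\ref{Q1}) and (\ref{var}),
$$
    0\leqslant Q(t\alpha,t\beta,tR)=\bE(\eta^2)-t\big(2\eps^{\rT}\beta+\bra\Gamma,R\ket\big)
    \quad\mbox{for all } t\in\mR.
$$
Hence $\eps\perp\ker\Sigma$ and $\Gamma\perp\ker K$. Since $\Sigma$ and $K$ are self-adjoint, (\ref{normal}) has a solution, and (\ref{squares}) holds with this solution in place of (\ref{opt}). A positive semi-definite form vanishes exactly on the kernel of its operator, which gives the description of the minimizers.

Uniqueness for nonsingular $S$ is part of Theorem~\ref{th:main}. Conversely, let $Sc=0$ for some nonzero $c\in\mC^n$. The matrix $R:=c\bar{c}^{\rT}+\bar{c}c^{\rT}\in\mS_n$ has positive trace and satisfies
$$
    SRS^{\rT}=(Sc)(S\bar{c})^{\rT}+(S\bar{c})(Sc)^{\rT}=0.
$$
By (\ref{K}), it is a nonzero element of $\ker K$, so (\ref{normal}) has more than one solution.
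\end{proof}

As an illustration, let $x$ consist of the position $q$ and momentum $p$, with $[q,p]=i$, in the thermal state with mean occupation number $N$. Then $\bE x=0$, $\Theta^2=-I_2$ and $\Sigma=(N+1/2)I_2$, so that $K(I_2)=N(N+1)I_2$. Formula (\ref{var}) returns the familiar variance $N(N+1)$ of the energy $(q^2+p^2)/2$. In the vacuum state, $N=0$, the energy does not fluctuate. Accordingly, any real multiple of $q^2+p^2-1$ can be added to an optimal approximation without changing the error.

\section{Conclusion}\label{sec:conclusion}

We have derived the mean square optimal quadratic approximation of a Hamiltonian with finite second moment directly from the definition of a Gaussian quantum state. Passing to two copies reduces the variance of a quadratic Hamiltonian to second moments, and noncommutativity enters the result only through the imaginary part of the covariance matrix. When this matrix is nonsingular, the coefficients are those of \cite{VP_2012}, so the linearization procedure of that paper applies unchanged. When it is singular, optimal coefficients still exist but are never unique.

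\appendix
\section*{Appendix}

\section{Completing the squares in an arbitrary state}\label{sec:general}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

The formulas of \cite[Theorem 1]{VP_2012} follow from (\ref{Q1}) by ordinary least squares, for which we claim no novelty. The state is now arbitrary, subject to the moment conventions of Section~\ref{sec:problem}. The hypothesis of that theorem is that $\bE(h^2)>0$ for every nonzero triple $(\alpha,\beta,R)$. In particular, $\Sigma\succ 0$.

Define a linear map $\cT:\mS_n\to\mR^n$, with adjoint $\cT^{\dagger}$, and a self-adjoint operator $G$ on $\mS_n$ by
$$
    \cT(R):=\Re\bE(\xi\,\xi^{\rT}R\xi),
    \qquad
    \bra R,G(R)\ket:=\var(\xi^{\rT}R\xi)-\cT(R)^{\rT}\Sigma^{-1}\cT(R).
$$
These coincide with the operators in \cite[Eqs. (15), (25)]{VP_2012}. Expanding the variance gives
$$
    \var(h)=\beta^{\rT}\Sigma\beta+\beta^{\rT}\cT(R)+\var(\xi^{\rT}R\xi)/4.
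$$
In the coordinates $a:=\alpha+\bra\Sigma,R\ket/2$, $b:=\beta+\Sigma^{-1}\cT(R)/2$ and $R$, we therefore have $\bE(h^2)=a^2+b^{\rT}\Sigma b+\bra R,G(R)\ket/4$, so the hypothesis implies $G\succ 0$. The criterion (\ref{Q1}) separates as
\begin{align}
\nonumber
    Q={}&\bE(\eta^2)+a^2+\big(b^{\rT}\Sigma b-2\eps^{\rT}b\big)\\
    &+\big(\bra R,G(R)\ket/4-\bra\Gamma-\cT^{\dagger}(\Sigma^{-1}\eps),R\ket\big).
\end{align}
Minimizing each part gives $a=0$, $b=\Sigma^{-1}\eps$ and the value of $R$ below. In the original coordinates, the unique minimizer is
\begin{align}
\nonumber
    R_{\diam}&=2G^{-1}\big(\Gamma-\cT^{\dagger}(\Sigma^{-1}\eps)\big),\\
    \beta_{\diam}&=\Sigma^{-1}\big(\eps-\cT(R_{\diam})/2\big),
    \qquad
    \alpha_{\diam}=-\bra\Sigma,R_{\diam}\ket/2.
\end{align}

\end{document}
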